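\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\DeclareMathOperator{\val}{val}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Rp}{\mathfrak{R}_p}
\newcommand{\Ru}{\mathfrak{R}_u}
\newcommand{\thh}{\hat{\theta}}
\newcommand{\ths}{\theta^\ast}

\title{Generalization of Minimax Filters:\\ A Short Proof by Resampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A minimax filter transforms data so that a sensitive attribute becomes hard
to predict while a target attribute stays predictable.
Hamm showed that learning the filter from a finite sample changes the joint
utility-privacy risk, on average, by at most four times a weighted sum of two
Rademacher complexities.
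This paper gives a short, self-contained proof of that theorem.
Resampling each training point on a coin toss writes the expected risk as the
empirical risk plus an averaged Rademacher sum.
The identity places the learned risk and the optimal risk in one interval,
whose mean length is exactly the required bound.
The proof uses no best-response maps, no case distinction and no quoted
inequality.
It also covers Rademacher complexities defined without absolute values, which
the earlier argument does not.
Separately, the paper shows that the constant 4 is optimal for the privacy
term, and that the optimal constant for the utility term is 2.
\end{abstract}

\section{Introduction}

Data released for one purpose can reveal attributes that their owner wants to
hide. The {\it minimax filter} of \citet{Hamm} is a transformation, applied
before release, that is trained against the best adversary in a given class
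while keeping the data useful to an analyst. Since it is trained on a sample
and then used by new subjects, it needs a generalization guarantee.
The main theorem of \citet[Theorem~4]{Hamm} provides one:
\[
\E\,\bigl|L_D(\thh)-L_D(\ths)\bigr|\;\le\;4\,(\Rp+\rho\,\Ru).
\]
Here $L_D$ is the expected joint risk, $\thh$ and $\ths$ solve the empirical
and the expected problem, $\rho$ is the weight given to utility, and $\Rp$ and
$\Ru$ are the mean Rademacher complexities of the privacy and utility losses.

The original proof passes through the largest absolute difference between
expected and empirical risks, and then through the complexity of a joint loss
class. Neither quantity is needed. This paper traps the expected risk in a
band around the empirical risk, with margins that are Rademacher averages from
the outset. Evaluating the band at $\thh$ and taking its minimax value produce
the same interval, and the theorem follows.

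The contributions are these.
\begin{itemize}\setlength{\itemsep}{0pt}
\item The paper derives the bound from one averaging identity and the
monotonicity of $\inf$ and $\sup$ (Theorem~\ref{thm:main}).
\item The bound is proved for complexities without absolute values. This is the
stronger of the two readings that the original text admits.
\item As a supplement, the paper finds the best constant for each of the two
terms (Theorem~\ref{thm:refined} and Proposition~\ref{prop:tight}).
\end{itemize}

Sec.~\ref{sec:related} credits earlier work.
Sec.~\ref{sec:filter} contains the whole proof of the main theorem and compares
it with other routes.
Sec.~\ref{sec:constants} treats the constants, and
Sec.~\ref{sec:conclusion} concludes.

\section{Related work}\label{sec:related}

The problem and the theorem are due to \citet{Hamm}, whose proof adapts the
analysis of empirical risk minimization (ERM) in
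\citet[Chapter~26]{SSBD}.
Sample approximation of minimax problems has also been studied in stochastic
programming, where \citet{Shapiro} and \citet{MS} obtain limit laws for the
optimal value. That analysis uses the Lipschitz continuity of the minimax value
in the supremum norm \citep[Sec.~2.1]{MS}. The underlying principle is
classical: an order-preserving map that commutes with adding constants is
nonexpansive \citep{CT}. This paper uses the same order property, but keeps the
upper and lower margins separate, as is done with the span seminorm in dynamic
programming \citep{Puterman}.

Rademacher averages usually enter generalization bounds through the
symmetrization inequality \citep{GZ,BM}. Lemma~\ref{lem:resample} below is a
coupling form of symmetrization, and the coupling is not new. Choosing between
two independent copies of each point by a coin toss is the supersample
construction of \citet{SZ}. In that setting, \citet[Lemma~4.1]{WM} write the
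mean generalization error of an algorithm as twice a correlation between losses
and signs. Lemma~\ref{lem:resample} is the same calculation with the training
set held fixed. In this form it holds for all parameters at once, which lets it
pass through a minimax value.

\section{Minimax Filter}\label{sec:filter}

This section recalls the problem, proves the generalization bound, and
describes what has been simplified.

\subsection{Formulation}\label{sec:formulation}

A data point $\xi=(x,y,z)$, with distribution $D$, consists of features, a
private label and a target label. The filter $g$, the adversary $h_p$ and the
analyst $h_u$ have parameters $u$, $v$ and $w$, which range over nonempty sets.
Abbreviate the privacy loss $l_p(h_p(g(x;u);v),y)$ to $l_p(\xi;u,v)$, and the
utility loss $l_u(h_u(g(x;u);w),z)$ to $l_u(\xi;u,w)$.
The compositional form plays no role below: the losses can be any real
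functions that are integrable in $\xi$ for each parameter value.
For $\rho>0$ and $\theta=(u,v,w)$, the joint loss is
\[
l_J(\xi;\theta)\triangleq-l_p(\xi;u,v)+\rho\,l_u(\xi;u,w).
\]
Let $S=(\xi_1,\dots,\xi_N)\sim D^N$ be the training set. Write $E_D$ for the
mean under $D$, $E_S$ for the average over $S$, and $\E$ for expectation over
all randomness. The two joint risks are
$L_D(\theta)\triangleq E_D[l_J(\cdot\,;\theta)]$ and
$L_S(\theta)\triangleq E_S[l_J(\cdot\,;\theta)]$.

The {\it value} of a function $f(u,v,w)$ is
$\val f\triangleq\inf_u\sup_v\inf_w f(u,v,w)$.
Infima and suprema preserve inequalities and commute with adding a constant
$c$, so
\begin{equation}\label{eq:monotone}
f\le f'+c\ \text{ everywhere}\quad\Longrightarrow\quad \val f\le\val f'+c.
\end{equation}
Because $v$ occurs only in $l_p$ and $w$ only in $l_u$,
\[
\val L_D=\inf_u\Bigl[\,\sup_v E_D[-l_p]+\rho\inf_w E_D[l_u]\Bigr],
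\]
which is the min-diff-max objective that defines the minimax filter. The same
holds with $S$ in place of $D$. As in \citet{Hamm}, an {\it expected solution}
$\ths=(u^\ast,v^\ast,w^\ast)$ and an {\it empirical solution}
$\thh=(\hat u,\hat v,\hat w)$ are parameters with
\begin{equation}\label{eq:solutions}
L_D(\ths)=\val L_D,\qquad L_S(\thh)=\val L_S.
\end{equation}
The first is fixed, and the second depends on $S$.

Let $\sigma$ be uniform on $\{-1,+1\}^N$ and independent of $S$. The mean
Rademacher complexities are
\begin{equation}\label{eq:complexity}
\Rp\triangleq\E\sup_{u,v}\frac1N\sum_{i=1}^N\sigma_i\,l_p(\xi_i;u,v),\qquad
\Ru\triangleq\E\sup_{u,w}\frac1N\sum_{i=1}^N\sigma_i\,l_u(\xi_i;u,w).
\end{equation}
In Hamm's notation these are the expectations over $S$ of
$\mathfrak{R}(l_p\circ H_p\circ G\circ S)$ and
$\mathfrak{R}(l_u\circ H_u\circ G\circ S)$.
So that the theorem has a meaning, $L_D(\thh)$ and the suprema in
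\eqref{eq:complexity} are taken to be measurable. (For the suprema this follows
from Hamm's continuity assumptions.) Each supremum dominates an integrable
variable of mean zero. Hence $\Rp,\Ru\in[0,\infty]$, and the expectations can
be computed in any order.

\subsection{Generalization performance}\label{sec:proof}

The goal is Theorem~\ref{thm:main}. Draw a second sample
$S'=(\xi_1',\dots,\xi_N')\sim D^N$, independent of $(\sigma,S)$, and let the
signs decide which training points are resampled:
\[
\eta_i\triangleq
\begin{cases}\xi_i'&\text{if }\sigma_i=+1,\\ \xi_i&\text{if }\sigma_i=-1,\end{cases}
\qquad\qquad
Z[l]\triangleq\frac1N\sum_{i=1}^N\sigma_i\,l(\eta_i).
\]
Let $\E'$ denote integration over $(\sigma,S')$ with $S$ fixed.

\begin{lemma}\label{lem:resample}
Both $(\sigma,\eta)$ and $(-\sigma,\eta)$ are distributed as $(\sigma,S)$.
For every $S$ and every integrable $l$,
\begin{equation}\label{eq:identity}
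E_D[l]=E_S[l]+2\,\E' Z[l].
\end{equation}
\end{lemma}

\begin{proof}
Given any value of $\sigma$, the sample $\eta$ has law $D^N$, and $-\sigma$ is
uniform like $\sigma$. This is the first claim. For the second, average
$\E'[\sigma_i\,l(\eta_i)]=\frac12E_D[l]-\frac12\,l(\xi_i)$ over $i$.
\end{proof}

\begin{theorem}[{\citealp[Theorem~4]{Hamm}}]\label{thm:main}
Any expected solution $\ths$ and empirical solution $\thh$ satisfy
\[
\E\,\bigl|L_D(\thh)-L_D(\ths)\bigr|\;\le\;4\,(\Rp+\rho\,\Ru).
\]
\end{theorem}

\begin{proof}
Assume that the right side is finite. By Lemma~\ref{lem:resample}, each of the
two margins
\[
c_\pm\triangleq
2\,\E'\sup_{u,v}\bigl(\mp Z[l_p]\bigr)+2\rho\,\E'\sup_{u,w}\bigl(\pm Z[l_u]\bigr)
\]
has mean $2(\Rp+\rho\,\Ru)$, and \eqref{eq:identity} applied to $l_J$ gives
\begin{equation}\label{eq:band}
L_S(\theta)-c_-\;\le\;L_D(\theta)\;\le\;L_S(\theta)+c_+
\qquad\text{for all }\theta.
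\end{equation}
Evaluate \eqref{eq:band} at $\thh$, and also apply $\val$ to \eqref{eq:band}.
By \eqref{eq:monotone} and \eqref{eq:solutions}, this shows that
\[
L_D(\thh)\ \text{ and }\ L_D(\ths)\quad\text{both lie in}\quad
[\,\val L_S-c_-,\ \val L_S+c_+\,].
\]
The length $c_-+c_+$ of this interval has mean $4(\Rp+\rho\,\Ru)$.
\end{proof}

\subsection{Notes on the proof}\label{sec:notes}

{\bf Comparison with other routes}.
The proof in \citet{Hamm} has three stages. The first defines four
best-response maps and uses two chains of inequalities, one for each sign of
the difference, to reach
\begin{equation}\label{eq:old}
|L_D(\thh)-L_D(\ths)|\le2\sup_\theta|L_D(\theta)-L_S(\theta)|.
\end{equation}
The second quotes the symmetrization inequality. Its usual proof introduces a
second sample, applies Jensen's inequality, exchanges points between the
samples, and splits a supremum in two. The third stage is a lemma that bounds
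the complexity of the joint class by those of its parts.

The shortest alternative that standard tools suggest is to obtain
\eqref{eq:old} from the nonexpansiveness of $\val$ and the triangle inequality.
This shortens the first stage and leaves the other two in place.
In Sec.~\ref{sec:proof}, the first stage reduces to the fact that two numbers
lie in one interval. The second becomes the equality \eqref{eq:identity}, which
is checked on a single coin toss. The third needs no lemma, since that equality
is linear in the loss and is used before any supremum is taken.

\medskip\noindent
{\bf Absolute values}.
\citet{Hamm} defines the complexity as in \eqref{eq:complexity} in his Lemma~2,
and puts absolute values around the sums when proving his Lemma~3.
Absolute values only increase $\Rp$ and $\Ru$, so Theorem~\ref{thm:main} covers
both readings. An argument that bounds the right side of \eqref{eq:old} cannot
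give the stronger one. To see this, let each parameter set be a single point,
let $N=1$ and $l_u=0$, and let $l_p(\xi)$ be a fair random sign. The right side
of \eqref{eq:old} is then $2$, whereas $\Rp=\Ru=0$. The band \eqref{eq:band}
avoids this loss because one of its margins can be negative. In this example
$c_-=-c_+$, and the interval is a single point.

\section{Optimal Constants}\label{sec:constants}

This section is not needed for Theorem~\ref{thm:main}. It determines how far
the constants can be lowered.

\subsection{Refined bound}

Call the solutions {\it exact} if $v^\ast$ maximizes $L_D(u^\ast,\cdot,w^\ast)$
and $\hat v$ maximizes $L_S(\hat u,\cdot,\hat w)$. This holds whenever the inner
problems are solved optimally, as Hamm's proof supposes. The next argument
combines his comparisons with an observation familiar from ERM
\citep[Theorem~26.3]{SSBD}: the empirical risk at a fixed parameter is
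unbiased.

\begin{theorem}\label{thm:refined}
Exact solutions satisfy
$\E\,|L_D(\thh)-L_D(\ths)|\le4\,\Rp+2\rho\,\Ru$.
\end{theorem}

\begin{proof}
Assume that the right side is finite. Let $P_D,P_S$ be the expected and
empirical means of $-l_p$, and let $Q_D,Q_S$ be those of $\rho\,l_u$.
Write $p_\pm$ and $q_\pm$ for the first and second terms of $c_\pm$.
By Lemma~\ref{lem:resample}, $\E p_\pm=2\Rp$, $\E q_+=2\rho\Ru$, and
\[
P_S-p_-\le P_D\le P_S+p_+,\qquad Q_D\le Q_S+q_+.
\]
Since $\hat v$ maximizes $P_S(\hat u,\cdot)$,
\begin{align*}
L_D(\ths)&\le\sup_vP_D(\hat u,v)+Q_D(\hat u,\hat w)\\
&\le P_S(\hat u,\hat v)+p_++Q_D(\hat u,\hat w)\;\le\; L_D(\thh)+p_++p_-.
\end{align*}
Since $v^\ast$ maximizes $P_D(u^\ast,\cdot)$,
\begin{align*}
L_D(\thh)-p_+-q_+\;\le\;\val L_S
&\le\sup_vP_S(u^\ast,v)+Q_S(u^\ast,w^\ast)\\
&\le P_D(u^\ast,v^\ast)+p_-+Q_S(u^\ast,w^\ast).
\end{align*}
The variable $d\triangleq q_++Q_S(u^\ast,w^\ast)-Q_D(u^\ast,w^\ast)$ is
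nonnegative and has mean $2\rho\Ru$. The two estimates therefore give
$|L_D(\thh)-L_D(\ths)|\le p_++p_-+d$, and taking expectations finishes the
proof.
\end{proof}

\subsection{Matching examples}

The examples use the standard device of a class that can memorize the sample.

\begin{proposition}\label{prop:tight}
Suppose that $\E\,|L_D(\thh)-L_D(\ths)|\le A\,\Rp+B\rho\,\Ru$ holds for all $N$,
all problems as in Sec.~\ref{sec:formulation}, and all exact solutions.
Then $A\ge4$ and $B\ge2$.
\end{proposition}

\begin{proof}
Let $x$ be uniform on $\{1,\dots,N^2\}$, and let
$K=\{s\in[0,1]^{N^2}:\sum_js_j\le N\}$. Every $s\in K$ has $E_D[s_x]\le1/N$.
The indicator vector $\hat s$ of the points seen in $S$ lies in $K$ and has
$E_S[\hat s_x]=1$.

For $A$, take $l_u=0$, so that $\Ru=0$. Let $u=(t,s)\in[0,1]\times K$,
$v\in K$, and
\[
l_p=t\,s_x+(1-t)(2-v_x).
\]
Then $\sup_vL_S=-t\,E_S[s_x]-(1-t)\ge-1$, with equality at $u=(1,\hat s)$.
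So $\hat u=(1,\hat s)$, $\hat v=\hat s$ is an exact empirical solution, and
$L_D(\thh)\ge-1/N$. The choice $t=0$ shows that $L_D(\ths)\le-2+1/N$.
For each parameter value, $l_p$ is within $\frac12$ of the constant
$\frac32-t$. Hence
\[
\Rp\le\frac12+\frac32\,\E\Bigl|\frac1N\sum_i\sigma_i\Bigr|
\le\frac12+\frac{3}{2\sqrt N}.
\]
Since $2-2/N\le A\,\Rp$, letting $N\to\infty$ gives $A\ge4$.

For $B$, take $l_p=0$, $w=(t,s)\in[0,1]\times K$ and $l_u=t(1-s_x)$. Both values
are $0$, and $\hat w=(1,\hat s)$ is an exact empirical solution with
$L_D(\thh)\ge\rho(1-1/N)$. Since $0\le l_u\le1$, the complexity $\Ru$ is at most
the mean fraction of positive signs, which is $\frac12$. Letting $N\to\infty$
gives $B\ge2$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

The generalization bound for minimax filters is the mean length of an interval
that contains both the learned and the optimal risk. One resampling identity
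supplies the endpoints. The only property of the optimization problem used in
the main proof is \eqref{eq:monotone}, so the same proof applies to any finite
nesting of minimizations and maximizations.

\begin{thebibliography}{99}

\bibitem[Bartlett and Mendelson(2002)]{BM}
P.~L. Bartlett and S.~Mendelson.
Rademacher and Gaussian complexities: Risk bounds and structural results.
{\it Journal of Machine Learning Research}, 3:463--482, 2002.

\bibitem[Crandall and Tartar(1980)]{CT}
M.~G. Crandall and L.~Tartar.
Some relations between nonexpansive and order preserving mappings.
{\it Proceedings of the American Mathematical Society}, 78:385--390, 1980.

\bibitem[Gin\'e and Zinn(1984)]{GZ}
E.~Gin\'e and J.~Zinn.
Some limit theorems for empirical processes.
{\it Annals of Probability}, 12:929--989, 1984.

\bibitem[Hamm(2016)]{Hamm}
J.~Hamm.
Minimax filter: Learning to preserve privacy from inference attacks.
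arXiv:1610.03577, 2016.

\bibitem[Meitz and Shapiro(2025)]{MS}
M.~Meitz and A.~Shapiro.
Minimax asymptotics. arXiv:2504.11269, 2025.

\bibitem[Puterman(1994)]{Puterman}
M.~L. Puterman.
{\it Markov Decision Processes: Discrete Stochastic Dynamic Programming}.
Wiley, 1994.

\bibitem[Shalev-Shwartz and Ben-David(2014)]{SSBD}
S.~Shalev-Shwartz and S.~Ben-David.
{\it Understanding Machine Learning: From Theory to Algorithms}.
Cambridge University Press, 2014.

\bibitem[Shapiro(2008)]{Shapiro}
A.~Shapiro.
Asymptotics of minimax stochastic programs.
{\it Statistics \& Probability Letters}, 78:150--157, 2008.

\bibitem[Steinke and Zakynthinou(2020)]{SZ}
T.~Steinke and L.~Zakynthinou.
Reasoning about generalization via conditional mutual information.
In {\it Conference on Learning Theory}, 2020.

\bibitem[Wang and Mao(2023)]{WM}
Z.~Wang and Y.~Mao.
Tighter information-theoretic generalization bounds from supersamples.
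In {\it International Conference on Machine Learning}, 2023. arXiv:2302.02432.

\end{thebibliography}

\end{document}
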